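\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Number of Switchings of $L^1$-optimal Controls\\ with Values in a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We count how many times an $L^1$-optimal stabilizing control of a controllable $n$-dimensional linear system is switched on and off, when it takes values in the Euclidean unit ball. For real non-zero eigenvalues and a finite horizon, the maximum over all numbers of inputs is exactly $n(n+1)/2$, while one input gives $2n-1$. For the infinite horizon and eigenvalues in $[1,\kappa]$, $\kappa\ge2$, the maximum over all numbers of inputs has the order $n\min\{n,\sqrt\kappa\}$.
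\end{abstract}

\section{Introduction}

Agrachev and Kazandjian \cite{AK} studied the stabilization of a linear system by a control from the Euclidean unit ball with the least $L^1$-norm. If the system is hyperbolic, the optimal control is unique and consists of finitely many burns at full thrust, even for the infinite horizon. The syntheses computed in \cite{AK} are planar and have one input. We ask how many times the control may have to be switched on and off when the dimension $n$ and the number of inputs $m$ are arbitrary.

For real spectrum, the neighbouring questions have answers that are linear in $n$. A scalar time-optimal control switches at most $n-1$ times \cite{Fe}, and a bound of the same kind holds in a ball \cite{QWY}. An $L^1$-optimal control with values in a segment or a box has about $2n$ switchings per component at most \cite{Ha,NQN,SPK}. If the bound on the control is removed, $n$ impulses suffice \cite{Ne}. For the $L^1$ cost and the ball, the counts known to us concern particular systems, such as the motion near a circular orbit (\cite{Ca}, see also \cite{IB}). The switching function is now a sum of squares. A count of its exponents gives a quadratic bound, but this count ignores positivity.

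We show that the quadratic bound is nevertheless exact: with real non-zero eigenvalues and $m\ge n-1$, there may be $n(n+1)/2$ switchings. Positivity matters as soon as the ratio of the eigenvalues is bounded. For the infinite horizon and spectrum in $[1,\kappa]$, $\kappa\ge2$, the maximal number of switchings over all $m$ has the order $n\min\{n,\sqrt\kappa\}$. We also obtain a bound, linear in $n$ and independent of $m$, for all hyperbolic systems with given spectral bounds on a given horizon.

The upper bounds use Jensen's formula, averaging over hyperplanes, and an inequality of Tur\'an's type \cite{Tu}. The examples use doubling of exponents, as in the sum of squares proofs of the inequality of means \cite{Re}. The square root, and the interpolation at perfect squares, have a precedent in the study of multiple zeros of polynomials with bounded coefficients \cite{BEK}.

\section{Finite Horizon}

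We minimize $J(u)=\int_0^T|u(t)|\,dt$ for the system
$$
\dot x=Ax+Bu,\quad x\in\R^n,\ u\in\R^m,\ |u|\le1,\qquad x(0)=x_0,\ x(T)=0. \eqno(1)
$$
Throughout the paper, $(A,B)$ satisfies the Kalman rank condition, $A$ is hyperbolic (it has no eigenvalues on the imaginary axis), and the target is reachable. The letters $c,C$ denote positive absolute constants that may change from line to line.

By \cite[Section 2]{AK}, the optimal control exists and is unique. Either $|u|\equiv1$, or there is a row $p$ such that
$$
u(t)=\begin{cases}v(t)/|v(t)|&\text{if }|v(t)|>1,\\ 0&\text{if }|v(t)|<1,\end{cases}
\qquad v(t)=(pe^{-tA}B)^*. \eqno(2)
$$
A \emph{burn} is a maximal interval on which $|u|=1$ almost everywhere. A \emph{switching} is an endpoint of a burn that lies in $(0,T)$; changes of direction inside a burn are not counted. Thus the switchings are the sign changes in $(0,T)$ of
$$
h(t)=|v(t)|^2-1.
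$$

A function $\sum_jP_j(t)e^{-\lambda_jt}$, with scalar or vector polynomials $P_j$, is an exponential polynomial with \emph{exponents} $\lambda_j$ and \emph{order} $\sum_j(\deg P_j+1)$. The curve $v$ in (2) has order at most $n$, and its exponents are eigenvalues of $A$. We often use the following consequence of Rolle's theorem. A non-zero real scalar exponential polynomial of order at most $d$ with real exponents has at most $d-1$ real zeros, counted with multiplicities. In particular, such functions with prescribed exponents of total multiplicity $d$ interpolate any values at any $d$ points.

\begin{prop} Let $v:\R\to\R^m$ be an exponential polynomial of order at most $n$ with real exponents, and let $|v|^2-1$ change sign at least $s\ge1$ times. Then some problem (1) with a real diagonal invertible $A$ has an optimal control with at least $s$ switchings. If the exponents are non-negative, or belong to $[1,\kappa)$, then the spectrum of $A$ can be taken positive, or in $[1,\kappa]$, respectively.
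\end{prop}

\noindent{\bf Proof.} Replace $t$ by $(1-e^{-\e t})/\e$ in the polynomial coefficients, move the exponents slightly, and add small terms if necessary. This approximates $v$, uniformly on compact sets, by curves $\sum_{j=1}^na_je^{-\lambda_jt}$ with $a_j\ne0$ and distinct non-zero $\lambda_j$ in the required range. Sign changes persist, so we may assume that $v$ has this form. After a translation, $s$ sign changes lie in some interval $(0,T)$.

Take $A=\operatorname{diag}(\lambda_j)$, $p=(1,\ldots,1)$ and the matrix $B$ with rows $a_j^*$. The rank condition holds. Define $u$ by (2) and set $x_0=-\int_0^Te^{-tA}Bu\,dt$. Any control $w$ that steers $x_0$ to the origin satisfies $|w|-\langle v,w\rangle\ge|u|-\langle v,u\rangle$ almost everywhere. Hence
$$
J(w)-J(u)\ge\int_0^T\langle v,w-u\rangle\,dt=0.\qquad\square
$$

Our examples are curves that stay very close to the unit sphere. Let $2\le m\le n$ and $k=m-1$. We choose the exponents
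$$
\lambda_0=0,\qquad \lambda_i=2^{i-1}\ \ (1\le i\le k),\qquad \lambda_{k+l}=\lambda_k+l/n\ \ (1\le l\le n-m).
$$
Let $\mathcal E$ be the space of functions
$$
E(t)=\sum_{i=0}^{k-1}\sum_{j=i}^{n-1}c_{ij}e^{-(\lambda_i+\lambda_j)t}+\sum_{i=0}^{k-1}b_i\,te^{-2\lambda_it}.
$$
The only coincidences among the sums $\lambda_i+\lambda_j$ here are $2\lambda_i=\lambda_0+\lambda_{i+1}$, $1\le i<k$. Hence $\mathcal E$ is the space of all exponential polynomials with certain prescribed exponents, of total multiplicity
$$
D=kn-\tbinom k2+1.
$$

\begin{lemma} For any $E\in\mathcal E$ there are curves $w_\e(t)=\sum_{j=0}^{n-1}a_j^\e e^{-\lambda_j^\e t}$ in $\R^k$ such that $\lambda_0^\e=-\e b_0/2$ and, as $\e\searrow0$,
$$
\lambda_j^\e\to\lambda_j,\qquad |w_\e(t)|^2=1+\e E(t)+o(\e)
$$
uniformly on compact sets.
\end{lemma}

\noindent{\bf Proof.} Set $\eta=\e^{2/3}$, $\lambda_0^\e=-\e b_0/2$, $\lambda_1^\e=1$,
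$$
\lambda_{i+1}^\e=2\lambda_i^\e-\lambda_0^\e+\e b_i/\eta\quad(1\le i<k),
$$
and $\lambda_j^\e=\lambda_j$ for $j>k$. Consider the quadratic form
$$
q(\xi)=\xi_0^2+\eta\sum_{i=1}^{k-1}(\xi_i^2-\xi_0\xi_{i+1})+\e\sum_{i,j}c_{ij}\xi_i\xi_j.
$$
On the curve $\xi_j=e^{-\lambda_j^\e t}$ we have $\xi_0^2=1+\e b_0t+o(\e)$ and
$$
\eta(\xi_i^2-\xi_0\xi_{i+1})=\eta\xi_i^2(1-e^{-\e b_it/\eta})=\e b_i\,te^{-2\lambda_it}+o(\e).
$$
Thus $q=1+\e E+o(\e)$ on this curve.

It remains to make $q$ a sum of $k$ squares. Write $q=y^*\Gamma y+2y^*Xz$, where $y=(\xi_0,\ldots,\xi_{k-1})^*$, $z=(\xi_k,\ldots,\xi_{n-1})^*$ and $\Gamma$ is symmetric. With $\Lambda=\operatorname{diag}(1,\sqrt\eta,\ldots,\sqrt\eta)$, we have
$$
\Lambda^{-1}\Gamma\Lambda^{-1}=I+O(\sqrt\eta),\qquad \Lambda^{-1}X=O(\eta).
$$
So $\Gamma$ is positive definite and $X^*\Gamma^{-1}X=O(\eta^2)=o(\e)$. Take $w_\e=\Gamma^{1/2}y+\Gamma^{-1/2}Xz$; then $|w_\e|^2=q+z^*X^*\Gamma^{-1}Xz$. $\square$

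\begin{theorem} If the eigenvalues of $A$ are real and non-zero, then any optimal control has at most $n(n+1)/2$ switchings, and at most $2n-1$ if $m=1$. For every $1\le m\le n$ there is such a system with $m$ inputs and an optimal control with at least
$$
S(n,m)=\frac{(m+1)(2n-m)}2
$$
switchings. In particular, the maximum is $2n-1$ for $m=1$ and $n(n+1)/2$ for $m\ge n-1$.
\end{theorem}

\noindent{\bf Proof.} The components of $v$ lie in a translation invariant space of dimension at most $n$. The products of its elements and the constants span a translation invariant space of dimension at most $n(n+1)/2+1$, with real exponents. This space contains $h$. Also $h\not\equiv0$, since $v$ is either zero or unbounded on $\R$. The first bound follows.

The scalar case is classical. Here $v$ has at most $n$ monotone branches and at most $n-1$ zeros. So some branch misses one of the levels $\pm1$, or there are fewer than $n$ branches, and $h$ has at most $2n-1$ sign changes. Conversely, take any $n$ distinct positive exponents and a function $v$ with $n-1$ simple zeros. A large multiple of $v$ gives $2n-1$ sign changes.

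Let $m\ge2$ and $\nu=2\lambda_k$. The largest exponent of $\mathcal E$ is $\nu'=\lambda_{k-1}+\lambda_{n-1}$. It is simple, and $\nu'<\nu$. Choose $E\in\mathcal E$ such that $E+e^{-\nu t}$ vanishes at $D$ given points. This function has order at most $D+1$, so these zeros are simple and there are no others.

Let $\gamma$ be the coefficient of $e^{-\nu't}$ in $E$. Apply to $E+e^{-\nu t}$ the operator $\prod(\frac d{dt}+\lambda)$, where $\lambda$ runs over the other $D-1$ exponents of $\mathcal E$, with multiplicities. By Rolle's theorem, the result
$$
\gamma\prod(\lambda-\nu')\,e^{-\nu't}+\prod(\lambda-\nu)\,e^{-\nu t}
$$
has a real zero. The two products have the same sign, so $\gamma<0$. Hence $E(t)<0$ and $E(t)=o(e^{-\nu t})$ as $t\to-\infty$.

Now set
$$
g(t)=e^{-\lambda_kt}\prod_{l=1}^{n-m}\bigl(1-e^{(s_l-t)/n}\bigr),\qquad s_l=-s-2l.
$$
The exponents of $g$ are $\lambda_k,\ldots,\lambda_{n-1}$. As $s\to+\infty$, $g^2\to e^{-\nu t}$ uniformly on compact sets, so $E+g^2$ keeps $D$ sign changes near the given points. For large $s$, it is also negative at the points $s_l$. It is positive at the points $s_l\pm1$, where $g^2e^{\nu t}$ is bounded below independently of $s$. Altogether there are at least $D+2(n-m)=S(n,m)$ sign changes.

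Let $g_\e$ be $g$ with each $\lambda_j$ replaced by $\lambda_j^\e$. The curve $v=(w_\e,\sqrt\e\,g_\e)$ in $\R^m$ has order at most $n$, and
$$
|v|^2-1=\e(E+g^2)+o(\e).
$$
It remains to apply Proposition~1. Note that $S(n,n-1)=S(n,n)=n(n+1)/2$, and that further inputs can be added as zero columns of $B$. $\square$

\medskip
These examples are not exceptional.

\begin{corollary} If the optimal control has $s\ge1$ switchings, then it has at least $s$ switchings for all nearby data $(x_0,A,B)$.
\end{corollary}

\noindent Indeed, $|u|\not\equiv1$, so $x_0$ is interior to the controllable set and the optimal cost is continuous at these data \cite[Theorems 1, 2]{AK}. By uniqueness, the optimal controls $u_i$ for a convergent sequence of data tend to $u$ in the weak-$*$ topology. Lower semicontinuity of the norm on each burn, together with $J(u_i)\to J(u)$, gives $|u_i|\to|u|$ in $L^1$. Since $|u_i|$ takes only the values 0 and 1, the claim follows.

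\medskip
The eigenvalues in our examples have very different sizes. We show next that this is unavoidable. In Lemmas 2--4, $v:\R\to\R^m$ is an exponential polynomial of order at most $n$ whose exponents satisfy $|\re\lambda|\ge1$ and $|\lambda|\le\rho$. We call $t\in\R$ \emph{good} if $|v(t)|^2\ge2$ or $|v(t)|^2\le\frac12$. At a good point,
$$
|h(t)|\ge\tfrac13(1+|v(t)|^2). \eqno(3)
$$

\begin{lemma} Every segment of length $10n$ contains a good point.
\end{lemma}

\noindent{\bf Proof.} Let $\zeta$ act on functions as the shift $t\mapsto t+1$. Then $v$ is annihilated by
$$
q(\zeta)=\prod_{\re\lambda>0}(1-e^{-\lambda}\zeta^{-1})\prod_{\re\lambda<0}(1-e^{\lambda}\zeta),
$$
where the exponents are taken with multiplicities. The norm $\sum|c_j|2^{|j|}$ of a Laurent series $\sum c_j\zeta^j$ is submultiplicative. In this norm $q$ is at most $2^n$, and $1/q$ is at most $(1-2/e)^{-n}\le4^n$.

Let $r$ be the part of the series $1/q$ with $|j|\le4n$. Then $1-qr=q(1/q-r)$ contains only powers with $|j|\le5n$. The sum of the moduli of its coefficients is at most $2^n4^n2^{-4n}\le\frac12$. Since $v=(1-qr)v$, we get
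$$
|v(t)|\le\tfrac12\max_{|s-t|\le5n}|v(s)|.
$$
So if $|v|^2<2$ on the segment, its midpoint is good. $\square$

\medskip
We extend $v$ and $h=\sum v_i^2-1$ to entire functions and write $\|\cdot\|$ for the Hermitian norm. Set
$$
W(z)=\log(1+\|v(z)\|^2),\qquad \sigma=\tfrac1{2\pi}\Delta W.
$$
Then $W\ge0$ and $\log|h|\le W$. If $(a_0,\ldots,a_m)$ is a standard complex Gaussian vector and $f_a=a_0+\sum a_iv_i$, then $W=2\,\mathbb E\log|f_a|+\mathrm{const}$. Hence $\sigma(\Omega)$ is twice the expected number of zeros of $f_a$ in $\Omega$.

We recall two classical bounds for a non-zero scalar exponential polynomial of order at most $d$ with complex coefficients.
\begin{itemize}
\item If its exponents have moduli at most $\rho$, then it has at most $3(d-1)+4\rho R$ zeros in any disc of radius $R$ \cite{Ti}.
\item If its exponents are real and lie in a segment of length $\ell$, then it has at most $d-1+\ell Y/\pi$ zeros in the strip $|\im z|\le Y$ \cite[Part III, Problem 206.2]{PS}.
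\end{itemize}
The function $f_a$ has order at most $n+1$. Therefore
$$
\sigma(\text{disc of radius }R)\le6n+8\rho R, \eqno(4)
$$
and, if the exponents are real,
$$
\sigma\{|\im z|\le Y\}\le2(n+\rho Y). \eqno(5)
$$

\begin{lemma} Let a segment $I$ of length $\tau$ contain a good point, and let $\mathcal D_I$ be the open disc of radius $\tau$ with the same center. Then $h$ has at most $C(1+\sigma(\mathcal D_I))$ zeros in $I$.
\end{lemma}

\noindent{\bf Proof.} After an affine change of variable, $I=[-\frac12,\frac12]$ and $\mathcal D=\mathcal D_I$ is the unit disc. Let $G(z,\zeta)=\log\bigl|\frac{1-\bar\zeta z}{z-\zeta}\bigr|$, and let $H$ be harmonic in $\mathcal D$ and equal to $W$ on the boundary. Then
$$
H-W=\int_{\mathcal D}G(\cdot,\zeta)\,d\sigma(\zeta),\qquad \log|h|+\sum_jG(\cdot,z_j)\le H,
$$
where $z_j$ are the zeros of $h$ in $\mathcal D$. We have $G\ge\log\frac54$ on $I\times I$. By (3), the number $Z$ of zeros in $I$ satisfies
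$$
Z\log\tfrac54\le(H-W)(t)+\log3
$$
for every good $t\in I$.

Since $\int_IG(t,\zeta)\,dt\le3$, there is $t_1\in I$ with $(H-W)(t_1)\le3\sigma(\mathcal D)$. If $t_1$ is good, we are done. Otherwise $W(t_1)\le\log3$, so $H(t_1)\le3\sigma(\mathcal D)+\log3$. By Harnack's inequality, $H-W\le H\le9H(t_1)$ on $I$, and we use the given good point. $\square$

\begin{lemma} Let the exponents be real. Suppose that segments of length $\tau$ have disjoint interiors and that each contains a good point. Then $h$ has at most $C(n+\rho\tau)$ zeros in their union.
\end{lemma}

\noindent{\bf Proof.} Keep only the segments that contain a zero. On each of them, $\arctan|v|$ varies by at least $\arctan\sqrt2-\frac\pi4>\frac16$. This quantity is the distance from a pole to the point $(1,v)/\sqrt{1+|v|^2}$ of the unit sphere. The curve described by this point meets almost every hyperplane through the origin at most $n$ times. By Crofton's formula its length is at most $\pi n$, so there are at most $6\pi n$ segments.

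The discs $\mathcal D_I$ lie in the strip $|\im z|\le\tau$ and cover each point at most twice. Now sum the bounds of Lemma~3 and use (5). $\square$

\begin{theorem} Let $A$ be hyperbolic with eigenvalues $\lambda_j$, and set $\alpha=\min|\re\lambda_j|$, $\rho=\max|\lambda_j|$. For any $m$ and $B$, the optimal control has at most $C\rho(T+n/\alpha)$ switchings. If the eigenvalues are real, it has at most $Cn\rho/\alpha$ switchings, whatever the horizon.
\end{theorem}

\noindent{\bf Proof.} Rescaling the argument of $v$, we may assume that $\alpha=1$. Cover $[0,T]$ by at most $1+T/(10n)$ segments of length $10n$. By Lemmas 2, 3 and (4), each contains at most $Cn\rho$ zeros of $h$. For real eigenvalues, apply Lemma~4 to the same segments. $\square$

\section{Infinite Horizon}

We now minimize $\int_0^\infty|u|\,dt$ under the condition $x(t)\to0$, for a state $x_0$ that can be steered to the origin in finite time. By \cite[Theorem 3]{AK}, the optimal control is unique and has compact support. It is also optimal, on any large finite horizon, for the projection of the system to the unstable subspace of $A$. So the stable eigenvalues play no role, and our upper bounds hold with $n$ equal to the dimension of the unstable subspace. We assume from now on that all eigenvalues of $A$ are real and positive.

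The switchings are again among the sign changes of $h$. If $v\not\equiv0$, then $h(-\infty)=+\infty$ and $h(+\infty)=-1$. Proposition~1, with positive spectrum, holds for $T=\infty$ with the same proof. Indeed, the control (2) has compact support, and $x(t)\to0$ implies $\int_0^\infty e^{-tA}Bw\,dt=-x_0$ for any competing control $w$.

\begin{theorem} For positive spectrum, the infinite horizon optimal control has at most $\lceil n(n+1)/4\rceil$ burns, and at most $n$ if $m=1$. For every $1\le m\le n$ there are examples with at least $\lceil S(n,m)/2\rceil$ burns. Thus the upper bounds are attained for $m\ge n-1$ and for $m=1$, respectively.
\end{theorem}

\noindent{\bf Proof.} If there are $b$ burns, then $h$ has at least $2b-1$ sign changes on $\R$. The upper bounds follow from the proof of Theorem~1, which also gives the scalar examples.

For $m\ge2$, we have to make the exponent $\lambda_0^\e=-\e b_0/2$ non-negative. Note that $S(n,m)$ and $D$ have the same parity.

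Let $D$ be odd. The function $E+e^{-\nu t}$ is positive near $-\infty$ and has exactly $D$ simple zeros, so it is negative near $+\infty$. Also $b_0\ne0$, since otherwise its order would be at most $D$. Hence $b_0<0$, as required.

If $D$ is even, we repeat the construction in the subspace $b_0=0$ of $\mathcal E$, with $D-1$ given points. In both cases the exponents are non-negative and there are at least $2\lceil S(n,m)/2\rceil-1$ sign changes. Proposition~1 completes the proof. $\square$

\medskip
For spectrum in $[1,\kappa]$, Theorem~2 gives the bound $Cn\kappa$. Positivity of the spectrum allows us to replace $\kappa$ by $\sqrt\kappa$. We need a one-sided inequality of Tur\'an's type that does not depend on the size of the exponents.

\begin{lemma} Let $v$ have order at most $n$ and non-negative exponents. If $\re z\ge\ell>0$, then
$$
\|v(z)\|\le(e^2|z|/\ell)^n\max_{[0,\ell]}|v|.
$$
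\end{lemma}

\noindent{\bf Proof.} By approximation, we may assume that $v=\sum_{j=1}^na_je^{-\lambda_jt}$ with distinct $\lambda_j\ge0$. Set $\delta=\ell/n$, $\zeta=z/\delta$ and $w_j=e^{-\lambda_j\delta}\in(0,1]$. Let $P(w)=\sum_{l<n}p_lw^l$ interpolate $w^\zeta$ at the points $w_j$. Then $v(z)=\sum_lp_lv(l\delta)$.

Write $P$ in Newton's form. Since $\re\zeta\ge n$, the divided difference of order $k<n$ has modulus at most
$$
\sup_{0<w\le1}\bigl|\tbinom\zeta kw^{\zeta-k}\bigr|\le|\zeta|^k/k!.
$$
The moduli of the coefficients of $\prod_{j\le k}(w-w_j)$ have sum at most $2^k$. Hence
$$
\sum|p_l|\le\sum_{k<n}(2|\zeta|)^k/k!\le(|\zeta|/n)^ne^{2n}.\qquad\square
$$

\begin{lemma} Let $v$ be as in Lemma~5 and $0<\ell\le R$. Assume that $|v|^2\le2$ on $[b,b+\ell]$ and that the point $b+R$ is good. Then the zeros $t_j$ of $h$ in $(b,b+2R)$ satisfy
$$
\sum_j\log\frac R{|t_j-b-R|}\le Cn\log\frac{2R}\ell.
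$$
\end{lemma}

\noindent{\bf Proof.} We may take $b=0$. On the circle $z=R+Re^{i\theta}$, $|\theta|<\pi$, we have $|z|\le2R$ and $\re z=|z|\cos\frac\theta2$. Lemma~5, with $\min\{\ell,\re z\}$ in place of $\ell$, gives
$$
|h(z)|\le1+\|v(z)\|^2\le3\Bigl(\frac{2e^2R}{\ell\cos(\theta/2)}\Bigr)^{2n}.
$$
The function $\log\cos\frac\theta2$ is integrable and $|h(R)|\ge\frac12$. Apply Jensen's formula. $\square$

\medskip
The matching examples come from the next lemma, which is proved in the Appendix.

\begin{lemma} There is an absolute constant $C_0\ge1$ with the following property. For all integers $1\le r\le d$ there is a real vector exponential polynomial $v$ with at most $C_0r$ components, order at most $C_0d$ and exponents in $[1,C_0r^2)$, such that $|v|^2-1$ changes sign at least $rd$ times.
\end{lemma}

\begin{theorem} For $\kappa\ge2$, let $\mathcal N(n,m,\kappa)$ be the maximal number of switchings of an infinite horizon optimal control, over all $n$-dimensional systems with $m$ inputs and spectrum in $[1,\kappa]$. Then
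$$
c\,n\min\{m,n,\sqrt\kappa\}\le\mathcal N(n,m,\kappa)\le C\,n\min\{n,\sqrt\kappa\}.
$$
In particular, $\mathcal N(n,m,\kappa)$ has the order $n\min\{n,\sqrt\kappa\}$ whenever $m\ge\min\{n,\sqrt\kappa\}$. The same bounds hold for the maximum over all finite horizons.
\end{theorem}

\noindent{\bf Proof.} Set $\mu=\min\{m,n,\sqrt\kappa\}$. If $\mu<C_0$, the scalar example with $2n-1$ switchings gives the lower bound. Otherwise we use Lemma~7 with $r=\lfloor\mu/C_0\rfloor$, $d=\lfloor n/C_0\rfloor$, and Proposition~1.

The upper bound $Cn^2$ is in Theorem~1. It remains to show that $h$ has at most $Cn\sqrt\kappa$ real zeros. Assume that $v\not\equiv0$ and set $\tau=n/\sqrt\kappa$. There is a smallest $b\in\R$ such that $|v|^2\le2$ on $[b,b+\tau]$. We translate the time so that $b=0$.

Divide $(-\infty,4\tau]$ into segments of length $5\tau$. Each has a negative left endpoint, so it contains a good point by the choice of $b$. By Lemma~4, this half-line contains at most $C(n+\kappa\tau)\le Cn\sqrt\kappa$ zeros.

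Lemma~5, applied to $e^tv(t)$, gives $|v(t)|\le\sqrt2\,e^{\tau-t}(e^2t/\tau)^n$ for $t\ge\tau$. Using $\tau\le n$ and $\log(t/n)\le t/(2n)$, we get
$$
\log|v(t)|\le4n+\tfrac n2\log\kappa-\tfrac t2.
$$
So there are no zeros beyond $n(8+\log\kappa)$. The remaining zeros lie in the segments
$$
[4s,5s],\qquad s=(5/4)^j\tau,\quad 0\le j\le C\log(2\kappa).
$$
Fix such a segment, and let $t^*$ be the first good point in $[3s,\infty)$. By Lemma~2, $t^*\le3s+10n$.

If $t^*\le6s$, we use Lemma~6 with $b=0$, $\ell=\tau$, $R=t^*$. Each zero in $[4s,5s]$ contributes at least $\log\frac32$ to the sum. So there are at most $Cn\log(12s/\tau)\le Cn\log(2\kappa)$ such zeros.

If $t^*>6s$, then $|v|^2\le2$ on $[3s,t^*]$. We use Lemma~6 with $b=3s$ and $\ell=R=t^*-3s\le10n$. Each zero in $[4s,5s]$ contributes at least $-\log(1-s/R)\ge s/R$. So there are at most $Cn^2/s$ such zeros.

Summation over $j$ gives at most $Cn\log^2(2\kappa)+Cn^2/\tau\le Cn\sqrt\kappa$ zeros. $\square$

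\medskip
The result has a form that does not mention control.

\begin{corollary} Let $\kappa\ge2$. The maximal number of times that a solution of $\dot y=Ly$ in $\R^n$ can cross the unit sphere, over all real matrices $L$ with spectrum in $[-\kappa,-1]$, has the order $n\min\{n,\sqrt\kappa\}$.
\end{corollary}

\noindent Indeed, the upper bounds were proved for any curve of order at most $n$ with exponents in $[1,\kappa]$. For the lower bound, take the example $v=\sum a_je^{-\lambda_jt}$ with $m=n$, perturb the vectors $a_j$ to a basis, and set $La_j=-\lambda_ja_j$.

\section{Low-dimensional Systems}

Theorems 1 and 3 give the following maxima. The first entry is the number of switchings for a finite horizon and real non-zero eigenvalues. The second is the number of burns for the infinite horizon and positive eigenvalues.
$$
\begin{array}{c|ccc}
 & m=1 & m=2 & m\ge3\\ \hline
n=2 & 3;\ 2 & 3;\ 2 & 3;\ 2\\
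n=3 & 5;\ 3 & 6;\ 3 & 6;\ 3\\
n=4 & 7;\ 4 & 9\text{ or }10;\ 5 & 10;\ 5
\end{array}
$$
In the plane, additional inputs change neither number, so the planar syntheses of \cite{AK} already show the worst case for real spectrum. For the infinite horizon, the first system that needs more than $n$ burns has $n=4$ and $m=2$.

In this case the construction is particularly simple. The function $E$ has the form $bt+c+E_1$, where $b<0$ and $E_1$ is a combination of $e^{-t},e^{-5t/4},e^{-3t/2}$. The function $g$ is a combination of the same three exponentials. The curve
$$
v(t)=\Bigl((1+\tfrac{\e c}2)e^{\e bt/2}+\tfrac\e2E_1(t),\ \sqrt\e\,g(t)\Bigr)
$$
satisfies $|v|^2-1=\e(E+g^2)+O(\e^2)$ on compact sets. For small $\e$ it gives five burns for a system with eigenvalues $-\e b/2,\ 1,\ \frac54,\ \frac32$.

\section{Conclusion}

For controls in a Euclidean ball and real non-zero eigenvalues, the maximal number of switchings is $n(n+1)/2$, and it is attained with $n-1$ inputs. For spectrum in $[1,\kappa]$, $\kappa\ge2$, and sufficiently many inputs, it has the order $n\min\{n,\sqrt\kappa\}$.

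Two questions are not settled here. First, we do not determine the order of growth for a fixed $m\ge2$ and unrestricted real spectrum. For $m=2$ we have $h=f\bar f-1$ with $f=v_1+iv_2$, which is close to the problem on real zeros of $fg+1$ for sparse polynomials discussed in \cite{KPT}. Second, we do not know whether the bound $Cn\rho/\alpha$ of Theorem~2 is sharp when the real eigenvalues have both signs.

\section*{Appendix}

\subsection*{Proof of Lemma 7}

We construct a curve $Y$ with non-negative exponents such that $|Y|^2-Ke^t$ has many sign changes, for some $K>0$. Set $a=10^8$, and fix an absolute constant $L\ge2$ such that $e^{-L/2}(2e^2La)^4\le\frac12$. For $1\le k\le r$, let
$$
\mu_k=ak^2,\qquad \theta_k=e^{-dk^2/(2r)},\qquad y_k(t)=\theta_ke^{-\mu_kt}.
$$
Let $N_k\ge0$ be the least integer such that $\nu_k=2^{N_k+1}\mu_k\ge Lar^2$. Then $\nu_k<2Lar^2$ and
$$
\sum_k(N_k+1)\le\sum_k\log_2(2Lr^2/k^2)\le Cr.
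$$
We also set $\beta_k=2^{-N_k}\theta_k^{2^{N_k+1}}$, so that $\beta_k\le e^{-Lrd/2}$.

\medskip\noindent{\it Step 1: sums of squares.} We use the telescoping identity
$$
y^2+\sum_{j=1}^N2^{-j}(1-y^{2^j})^2=1-2^{-N}+2^{-N}y^{2^{N+1}}.
$$
Let $Q,P_1,\ldots,P_r$ be real polynomials with $\deg Q\le2d$ and $\deg P_k<d$. Set $f_k=P_k/(2\theta_k)$ and assume that
$$
Q-\sum_k(1+f_k^2)\ge0\quad\text{on }\R. \eqno(6)
$$
Then $Q-\sum_k(1-2^{-N_k}+f_k^2)=g_1^2+g_2^2$ for real polynomials $g_1,g_2$ of degree at most $d$. Let $Y$ have the components
$$
g_1,\quad g_2,\quad f_k+y_k,\quad 2^{-j/2}(1-y_k^{2^j})\qquad(1\le k\le r,\ 1\le j\le N_k).
$$
The identity gives
$$
|Y|^2=Q+\sum_kP_ke^{-\mu_kt}+\sum_k\beta_ke^{-\nu_kt}. \eqno(7)
$$
The curve $Y$ has at most $Cr$ components, order at most $d+1+Cr\le Cd$, and exponents in $[0,Lar^2)$.

\medskip\noindent{\it Step 2: a zero of high order.} Set
$$
\Pi(z)=\prod_{k=1}^r(1+z/\mu_k)^d,\qquad \omega(z)=z^{2d+1}\Pi(z),\qquad M=\deg\omega=(r+2)d+1.
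$$
For $\zeta\in\{1,-\nu_1,\ldots,-\nu_r\}$, consider Hermite's interpolation remainder
$$
R_\zeta(t)=\frac1{2\pi i}\oint\frac{\omega(\zeta)e^{zt}\,dz}{(z-\zeta)\omega(z)}=e^{\zeta t}-Q_\zeta(t)-\sum_kP_{\zeta,k}(t)e^{-\mu_kt}.
$$
The contour is a large circle, and the terms on the right are the residues at $\zeta$, $0$ and $-\mu_k$. Thus $\deg Q_\zeta\le2d$ and $\deg P_{\zeta,k}<d$. The rational factor decays as $z^{-M-1}$, so $R_\zeta(t)=O(t^M)$ as $t\to0$.

Take $K=(12\cdot104^2)^d$ and
$$
Q=KQ_1-\sum_l\beta_lQ_{-\nu_l},\qquad P_k=KP_{1,k}-\sum_l\beta_lP_{-\nu_l,k}.
$$
Let $\Phi$ be the right-hand side of (7) minus $Ke^t$. Then
$$
\Phi=\sum_l\beta_lR_{-\nu_l}-KR_1=O(t^M).
$$

\medskip\noindent{\it Step 3: condition (6).} Write $\phi(t)=1+|t|/d$. We first bound $Q_1$ from below. Near $z=0$ we have $1/\Pi(z)=\mathbb Ee^{-zX}$, where $X$ is a sum of independent exponential random variables, $d$ of them with each rate $\mu_k$. Note that $0\le\mathbb EX\le2d/a\le d$. Computing the residue at zero, we find
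$$
Q_1(t)=\Pi(1)\,\mathbb E\sum_{j=0}^{2d}\frac{(t-X)^j}{j!}=\frac{\Pi(1)}{(2d)!}\,\mathbb E\int_0^\infty(t-X+s)^{2d}e^{-s}\,ds.
$$
By convexity and $\Pi(1)\ge1$, this is at least $\frac1{(2d)!}\int_0^\infty(x+s)^{2d}e^{-s}ds$, where $x=t-\mathbb EX$. On at least one of the segments $[0,1]$ and $[2d+1,2d+2]$ we have $|x+s|\ge d$. On that segment, $|x+s|\ge\max\{d,|t|-5d\}\ge d\phi/7$. Hence
$$
Q_1\ge(2d)^{-2d}e^{-2d-2}(d\phi/7)^{2d}\ge(\phi/104)^{2d}. \eqno(8)
$$

The other residues are bounded from above. Let $\psi$ have a pole of order at most $s+1$ at $z_0$ and no other singularity in $|z-z_0|\le1$. The residue of $e^{zt}\psi(z)$ at $z_0$ is $P(t)e^{z_0t}$, where
$$
|P(t)|\le\max_{|z-z_0|=1}|\psi|\,\sum_{j\le s}\frac{|t|^j}{j!}\le e^d\phi^s\max_{|z-z_0|=1}|\psi|.
$$
On the circle $|z|=1$ we have $|\omega(z)|\ge2^{-d}$. Therefore
$$
|Q_{-\nu_l}|\le|\omega(-\nu_l)|\,6^d\phi^{2d}. \eqno(9)
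$$

On the circle $|z+\mu_k|=1$ we have $|1+z/\mu_k|=1/\mu_k$ and
$$
\prod_{l\ne k}|1+z/\mu_l|\ge\Bigl(1-\sum_{l\ne k}\frac1{a|k^2-l^2|}\Bigr)\prod_{l\ne k}\Bigl|1-\frac{k^2}{l^2}\Bigr|\ge\frac12\cdot\frac{(r+k)!\,(r-k)!}{2\,(r!)^2}.
$$
Moreover, $(r+k)!\,(r-k)!/(r!)^2\ge(1+k/r)^k\ge e^{k^2/(2r)}$. Since $|z|\ge\mu_k/2$, we obtain $|\omega(z)|\ge(\mu_k/16)^d/\theta_k$ on this circle. Also $|z-\zeta|\ge1$ there, so
$$
|P_{\zeta,k}|\le|\omega(\zeta)|\,\theta_k(16e/a)^d\phi^d. \eqno(10)
$$

Finally, $\omega(1)\le e^{2d/a}\le2^d$. Using $r^r/r!\le e^r$, we get
$$
|\omega(-\nu_l)|\le(2Lar^2)^{3d}\prod_k(2Lr^2/k^2)^d\le(2e^2La)^{4rd}.
$$
By the choice of $L$, it follows that $\sum_l\beta_l|\omega(-\nu_l)|\le r2^{-rd}\le1$. Now (8), (9) and (10) give
$$
Q\ge(12^d-6^d)\phi^{2d}\ge6^d\phi^{2d},\qquad |f_k|\le K(32e/a)^d\phi^d\le\phi^d.
$$
Since $r\le d$, the left-hand side of (6) is at least $(6^d-2d)\phi^{2d}\ge4\phi^{2d}$. In particular, (6) persists under small changes of the coefficients of $Q$ and $P_k$.

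\medskip\noindent{\it Step 4: splitting the zero.} Such changes add to $\Phi$ an arbitrary small solution of the equation $\omega(\frac d{dt})E=0$, which has order $M$. Let $E_\e$ be the solution whose Taylor polynomial of degree $M-1$ at zero is $\prod_{j=1}^{M-1}(t-j\e)$. These solutions stay bounded as $\e\to0$. So we can fix $\delta>0$ such that adding $\delta E_\e$ preserves (6) for all small $\e$. For bounded $s$,
$$
(\Phi+\delta E_\e)(\e s)=\e^{M-1}\Bigl(\delta\prod_{j=1}^{M-1}(s-j)+O(\e)\Bigr).
$$
For small $\e$, Step 1 therefore gives a curve $Y$ such that $|Y|^2-Ke^t$ has at least $M-1\ge rd$ sign changes. The curve $v(t)=K^{-1/2}e^{-t}Y(2t)$ has exponents in $[1,1+2Lar^2)$ and all the required properties. $\square$

\end{document}
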